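\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Smoothed stability of hungry Toda algorithms]{Smoothed stability of log-canonical Poisson maps and of hungry Toda eigenvalue algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a well-conditioned log-canonical Poisson structure and tau functions of polynomial degree together control the rounding errors of a discrete dynamical system. After one random relative perturbation of the initial data, with high probability every iterate is obtained to high relative accuracy, using a number of digits logarithmic in the dimension and in the number of steps. No positivity is needed. This applies to the unshifted differential qd and hungry Toda algorithms. For complex perturbations and bidiagonal factors with nonzero entries, we also prove that they find all eigenvalues of the perturbed matrix in a number of sweeps polynomial in the size of the data and in the reciprocal of the perturbation. For the block Hessenberg matrices of the non-commutative hungry Toda lattice, with arbitrary nonzero blocks, we obtain a randomized form of the generalized block qd-algorithm with blockwise relative error guarantees in logarithmic precision. In the standard rounding model, the original form needs linearly many digits for such a guarantee.
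\end{abstract}

\maketitle

\section{Introduction}\label{sec.1}

Several classical eigenvalue algorithms are integrable systems. Rutishauser's qd-algorithm \cite{rutishauser} is the discrete Toda equation, and the QR algorithm is interpolated by the Toda flow \cite{symes,dnt}. One reason to look for further algorithms of this kind is their accuracy. The zero-shift QR iteration \cite{dk} and the differential qd-algorithm \cite{fp} determine even the smallest singular values of a bidiagonal matrix to high relative accuracy. Similar results hold for the eigenvalues of totally nonnegative matrices \cite{koev}, in particular for the algorithm based on the discrete hungry Toda equation \cite{fukuda}. These results rest on positivity, which prevents cancellation.

Without positivity the recurrences can break down, and their entries can grow arbitrarily large. A single differential qd step is still stable in a mixed sense, but this does not imply accurate eigenvalues; see the discussion by Ferreira and Parlett \cite[Section 5]{ferreira}. The difficulty is unavoidable in the non-commutative setting, where the blocks are general matrices. Wang, Li, Lu and Sun \cite{wlls} derived a non-commutative hungry Toda lattice from the matrix-valued bi-orthogonal polynomials of \cite{gls}. It gives a generalized block qd-algorithm for block Hessenberg matrices, extending that of Wynn \cite{wynn}. They proved convergence in exact arithmetic, under conditions on the moduli of the eigenvalues and on minors of the eigenvector matrix, and provided that the iteration is defined. Their experiments are highly accurate on matrices with negative and complex eigenvalues. This suggests asking whether integrability itself, without positivity, makes an algorithm accurate.

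The natural setting for this question is smoothed analysis, in which the input is slightly perturbed at random. Such results are known for Gaussian elimination without pivoting \cite{sst}, for componentwise condition numbers of sparse linear systems \cite{cc}, and for nonsymmetric eigenvalue algorithms based on the sign function or on QR \cite{bgks,bgs}. Recently Colbrook \cite{colbrook} computed a Schur form in logarithmic precision. These eigenvalue results are normwise, and they do not cover LR or qd iterations. The work closest to ours is that of Deift, Demmel, Li and Tomei \cite{ddlt}, who used the Sklyanin bracket in logarithmic coordinates to study the accumulation of errors in the zero-shift QR iteration for bidiagonal singular values. We take that idea from them. Slow error growth near the invariant tori of an integrable system is also classical \cite{hlw}, but its constants depend on the torus, whereas we need bounds that are uniform in the data and polynomial in the dimension.

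The aim of this paper is to answer the question affirmatively in the smoothed sense. The mechanism is that tau functions of low degree bound the Jacobian of the iteration near a random point, while the Poisson structure expresses the inverse Jacobian through the transposed one. Every rounding error can therefore be moved back to the initial data at polynomial cost. This is proved in Section \ref{sec.2} for maps that preserve a log-canonical bracket and its Casimirs (Theorem \ref{th.general}). In Section \ref{sec.3} we apply it to the unshifted differential qd-algorithm for any product of invertible bidiagonal matrices (Theorem \ref{th.stable}). Section \ref{sec.4} proves convergence in polynomially many sweeps, for complex perturbations and for zero patterns that fill a band (Theorem \ref{th.eig}). Here we need a lower bound on relative eigenvalue gaps, which we derive from the canonical conjugacy of eigenvalues and norming constants. Section \ref{sec.5} treats the matrices of \cite{wlls} with arbitrary nonzero blocks (Theorem \ref{th.block}), and shows why the original form of the algorithm has to be changed. Section \ref{sec.6} discusses the limitations. To our knowledge, these are the first relative accuracy guarantees for the complete hungry Toda iteration, scalar or block, that assume nothing about signs or spectrum. They concern the perturbed input, as unperturbed data can cause an exact breakdown.

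\section{Poisson maps, tau functions and rounding errors}\label{sec.2}

In this section we prove the general stability theorem. Norms are Euclidean norms and the induced operator norms unless indicated otherwise. The letter $C$ and all implied constants denote absolute constants. We use the standard model of arithmetic \cite{higham}: each real or complex operation has relative error at most $u$, and there is no overflow or underflow.

\subsection{Polynomials near a random point}
Fix $\bar x\in(\C^*)^m$ and $\sigma,\delta,\varepsilon\in(0,\frac12]$. The perturbed data are
\begin{equation}\label{noise}
x_i=\bar x_i(1+\zeta_i),\qquad i=1,\dots,m,
\end{equation}
where the $\zeta_i$ are independent and uniform on the disc $|\zeta|\le\sigma$. In Sections \ref{sec.2} and \ref{sec.3} they may instead be uniform on $[-\sigma,\sigma]$. In both cases $\mathbb P(|\zeta_i-z|\le t)\le t/\sigma$ for all $z\in\C$. Exponentials, logarithms and products of vectors are taken entrywise.

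The following lemma adapts the Gaussian derivative estimate of Kelley and Meka \cite[Lemma 1.6]{km}, which builds on an inequality of Kane \cite{kane}.

\begin{lemma}\label{lem.ball}
Let $f\ne0$ be a polynomial of degree at most $d$, with $d\ge1$. With probability at least $1-\delta$, we have $f(x)\neq0$ and
\[
\left|\frac{f(xe^h)}{f(x)}-1\right|\le\frac12\qquad\text{for all }h\in\C^m\text{ with }\|h\|\le\frac{\sigma\delta}{16m^2d^3}.
\]
\end{lemma}
\begin{proof}
For a polynomial $\phi$ of degree at most $d$ in one variable $\zeta_i$, the inequality $|\phi'|>K|\phi|$ forces $\zeta_i$ to lie within $d/K$ of a root. It therefore has probability at most $d^2/(\sigma K)$. Now let $\phi$ be vector-valued, and let $\gamma$ be an independent standard complex Gaussian vector. Wherever $\|\phi'\|>K\|\phi\|$, we have $|\gamma^\top\phi'|>K|\gamma^\top\phi|$ with probability at least $\frac12$, because two jointly complex Gaussian variables of equal variance have exchangeable moduli. Hence $\mathbb P(\|\phi'\|>K\|\phi\|)\le2d^2/(\sigma K)$.

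Put $g(\zeta)=f(\bar x(1+\zeta))$ and $K=2md^3/(\sigma\delta)$. Apply the last bound in each variable to the vector $\nabla^jg$ of all $j$-th derivatives, for $0\le j<d$. With probability at least $1-\delta$ we get $\|\nabla^{j+1}g\|\le\sqrt mK\|\nabla^jg\|$ for all $j$. Then $g(\zeta)\ne0$, and Taylor's formula gives
\[
|g(\zeta+w)/g(\zeta)-1|\le e^{\sqrt mK\|w\|}-1.
\]
Take $w=(1+\zeta)(e^h-1)$, for which $\|w\|\le3\|h\|$.
\end{proof}

\subsection{The stability theorem}
We work in the coordinates $\xi=\log x$, so that absolute errors in $\xi$ are relative errors in $x$. A \emph{step} is a multivalued map
\[
F(\xi)=A\xi+\sum_jv_j\log\varphi_j(e^\xi),
\]
with a constant matrix $A$, constant vectors $v_j$ and finitely many Laurent polynomials $\varphi_j$. All branches are allowed. The step \emph{breaks down} where some $\varphi_j$ vanishes. Given steps $F_1,\dots,F_S$, a \emph{$u$-orbit} from $x$ is a sequence with
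\[
\hat\xi_0=\log x,\qquad \hat\xi_s\in F_s(\hat\xi_{s-1}+\eta_s),\qquad\|\eta_s\|_\infty\le u.
\]
The errors $\eta_s$ are arbitrary and may depend on $x$. An \emph{exact orbit} is a $0$-orbit. We make two assumptions.
\begin{itemize}
\item[(P)] There is a real skew-symmetric matrix $\Omega$ such that every Jacobian $M=DF_s$ satisfies $M\Omega M^\top=\Omega$ and $\Pi M=\Pi$, where $\Pi$ is the orthogonal projector onto $\ker\Omega$. We put $\kappa=\max(1,\|\Omega\|\|\Omega^+\|)$, where $\Omega^+$ is the pseudoinverse.
\item[(T)] There is a set $\mathcal T$ of at most $D$ nonzero polynomials of degree at most $D$, such that no exact orbit from $x$ breaks down if none of them vanishes at $x$. Moreover, each coordinate of each exact iterate satisfies $d\xi_{s,i}=\sum_{f\in\mathcal T}\nu_f\,d\log f(x)$, with constants $\nu_f$ such that $\sum|\nu_f|\le D$.
\end{itemize}
Condition (P) says that the steps preserve the log-canonical bracket $\{x_i,x_j\}=\Omega_{ij}x_ix_j$ and its Casimirs. Condition (T) says that the solution is a monomial in tau functions.

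\begin{theorem}\label{th.general}
Assume {\rm(P)} and {\rm(T)}, and let
\[
u\le\varepsilon\left(\frac{\sigma\delta}{mSD\kappa}\right)^{C}.
\]
For every $\bar x$, with probability at least $1-\delta$, no $u$-orbit from $x$ breaks down, and every $u$-orbit from $x$ satisfies $\max_s\|\hat\xi_s-\xi_s\|\le\varepsilon$ for some exact orbit $(\xi_s)$ from $x$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem.ball} to every $f\in\mathcal T$, with $\delta/D$ in place of $\delta$. With probability at least $1-\delta$, every $\log(f/f(x))$ is holomorphic and bounded by $1$ on the ball $B$ of radius $h_0=\sigma\delta/(16m^2D^4)$ about $\xi_0=\log x$. We work on this event.

No exact orbit starting in $B$ breaks down, and $B$ is simply connected. So each such orbit extends to holomorphic branches $\Phi_s$ of $F_s\circ\dots\circ F_1$ on $B$. By (T), $\|\Phi_s-\Phi_s(\xi_0)\|\le\sqrt mD$ on $B$. Cauchy's estimates give
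\[
\|D\Phi_s\|,\ \|D^2\Phi_s\|\le K:=16\sqrt mD/h_0^2
\]
on the concentric ball of radius $h_0/2$. The matrix $M=D\Phi_s$ inherits both identities in (P), and therefore
\begin{equation}\label{inverse}
M^{-1}=\Pi+\Omega M^\top\Omega^+(I-M\Pi).
\end{equation}
Indeed, $M$ times the right-hand side equals $M\Pi+(I-\Pi)(I-M\Pi)=I$. Thus $\|M^{-1}\|\le K':=3\kappa K^2$.

Suppose that $\|y-\xi_0\|\le h_0/4$ and $\|\eta\|\le1/(4KK'^2)$. The map
\[
z\mapsto z-D\Phi_s(y)^{-1}\bigl(\Phi_s(z)-\Phi_s(y)-\eta\bigr)
\]
is a contraction of the closed ball of radius $2K'\|\eta\|\le h_0/4$ about $y$. Its fixed point $y'$ satisfies
\begin{equation}\label{pull}
\Phi_s(y')=\Phi_s(y)+\eta,\qquad\|y'-y\|\le2K'\|\eta\|.
\end{equation}

For $C$ large, we have $\sqrt m\,u\le1/(4KK'^2)$ and $2SKK'\sqrt m\,u\le\min(\varepsilon,h_0/4)$. We show by induction that $\hat\xi_s=\Phi_s(y_s)$ for suitable branches, with $\|y_s-\xi_0\|\le2sK'\sqrt m\,u$. Given $y_s$, use \eqref{pull} to write $\hat\xi_s+\eta_{s+1}=\Phi_s(y_{s+1})$. This point lies on an exact orbit from $B$, so the next step does not break down. Choose the branch $\Phi_{s+1}$ with $\Phi_{s+1}(y_{s+1})=\hat\xi_{s+1}$. Finally, $\xi_s=\Phi_s(\xi_0)$ is an exact orbit, and $\|\hat\xi_s-\xi_s\|\le K\|y_s-\xi_0\|\le\varepsilon$.
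\end{proof}

\begin{corollary}\label{cor.entropy}
Let $F$ be a rational self-map of $(\C^*)^m$ preserving a log-canonical bracket with a real invertible matrix $\Omega$. Suppose that $F,\dots,F^T$ have degree at most $d$. Commit arbitrary relative errors of size $u\le\varepsilon(\sigma\delta/(mTd\kappa))^C$ before and after each application of $F$. Then, with probability at least $1-\delta$, all coordinates of the first $T$ iterates of $x$ are obtained with relative error at most $\varepsilon$.
\end{corollary}
\begin{proof}
Write $F^t=(Q_{t,i}/Q_{t,0})_i$ with $\deg Q_{t,i}\le d$. Take for $\mathcal T$ the polynomials $Q_{t,i}$, $0\le t\le T$, and $Q_{t,0}^d\cdot(Q_{1,i}\circ F^t)$, $0\le t<T$. They are nonzero because $F$ is dominant, so (T) holds with $D=O(mTd^2)$.
\end{proof}

For a fixed map of this kind, polynomial degree growth means that $O(\log T)$ digits suffice, and vanishing algebraic entropy \cite{bv} means that $o(T)$ digits suffice.

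\begin{remark}
Neither assumption can be omitted. The map $(x,y)\mapsto(x^2y,xy)$ satisfies (P), but it amplifies relative errors exponentially. The maps $(x,y)\mapsto(x\pm y,y)$ have degree one, but applying one after the other can destroy all digits of $x$ when $|x|\le u|y|$.
\end{remark}

\section{Bidiagonal exchanges and the discrete hungry Toda lattice}\label{sec.3}

In this section we verify (P) and (T) for the differential qd-algorithm on a product of bidiagonal matrices. The Poisson property of such refactorizations is known in general form \cite{hkkr}. We give a direct proof in the normalization that we need.

\subsection{Exchanges and sweeps}
A \emph{word} is a sequence $A_1,\dots,A_r$ of invertible $N\times N$ bidiagonal matrices, each labelled upper or lower. Its \emph{pattern} records the labels and the positions of the nonzero off-diagonal entries. Its \emph{variables} $x$ are these entries and the diagonal entries, so that $m\le2Nr$. A diagonal entry equal to $1$ that is alone in its row and column may be \emph{frozen}, that is, omitted from the variables. We write $J=J(x)=A_1\cdots A_r$.

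Let $U$ have diagonal $(a_k)$ and superdiagonal $(b_k)$, and let $L$ have diagonal $(c_k)$ and subdiagonal $(d_k)$. Put $b_N=d_N=0$ and
\[
\rho_0=1,\qquad\rho_k=1+\rho_{k-1}\frac{b_kd_k}{a_kc_k}.
\]
If no $\rho_k$ vanishes, then $UL=L'U'$ precisely when
\begin{equation}\label{exchange}
a_k'c_k'=a_kc_k\frac{\rho_k}{\rho_{k-1}},\qquad c_k'b_k'=b_kc_{k+1},\qquad d_k'a_k'=d_ka_{k+1}.
\end{equation}
In all cases, the $k$-th leading principal minor of $UL$ is $\rho_k\prod_{i\le k}a_ic_i$. We call the replacement of $U,L$ by $L',U'$ an \emph{exchange}. The \emph{differential exchange} has $c'=c$ and is computed by
\begin{equation}\label{dqd}
g_1=a_1,\quad a_k'=g_k+\frac{b_kd_k}{c_k},\quad g_{k+1}=a_{k+1}\frac{g_k}{a_k'},\quad d_k'=d_k\frac{a_{k+1}}{a_k'},\quad b_k'=b_k\frac{c_{k+1}}{c_k}.
\end{equation}
When $b_kd_k=0$, we simply copy $a'_k=g_k$ and $g_{k+1}=a_{k+1}$. In the proofs we also use the \emph{balanced exchange}, defined by \eqref{exchange} and
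\[
\log a_k'-\log a_k=\log c_k'-\log c_k=\tfrac12(\log\rho_k-\log\rho_{k-1}),
\]
where $\log\rho_k=0$ if $b_kd_k=0$. It is a step in the sense of Section \ref{sec.2}. Both exchanges preserve the nonzero positions and the frozen entries of each factor.

A \emph{sweep} performs exchanges, in a fixed order, until all lower factors precede all upper factors. It then records the \emph{pivots} $\mu_k$, the products of the $k$-th diagonal entries of all factors, and moves the upper factors to the front. Sweep $t$ is thus an LR step $J_{t-1}=\mathbf L_t\mathbf U_t$, $J_t=\mathbf U_t\mathbf L_t$, with $J_0=J$. Since $J^t=\mathbf L_1\cdots\mathbf L_t\mathbf U_t\cdots\mathbf U_1$, its pivots satisfy
\begin{equation}\label{pivots}
\mu_1^{(t)}\cdots\mu_k^{(t)}=\Delta_k(t)/\Delta_k(t-1),
\end{equation}
where $\Delta_k(t)$ is the $k$-th leading principal minor of $J^t$.

For one upper factor with $b_k=1$ and $\theta$ lower factors with $c_k=1$, the recurrence \eqref{dqd} is the differential form of the discrete hungry Toda lattice. For $\theta=1$ it is the differential qd-algorithm.

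\subsection{Poisson structure and tau functions}
The Sklyanin bracket on $N\times N$ matrices is
\begin{equation}\label{sklyanin}
\{A_{ij},A_{kl}\}=\tfrac12\bigl(\sgn(k-i)+\sgn(l-j)\bigr)A_{il}A_{kj}.
\end{equation}
Matrix multiplication is a Poisson map for this bracket \cite[Chapter 1]{gsv}. The bracket restricts to upper bidiagonal matrices, where the only nonzero brackets, up to antisymmetry, are
\[
\{a_k,b_k\}=\tfrac12a_kb_k,\qquad\{b_k,a_{k+1}\}=\tfrac12b_ka_{k+1}.
\]
The same formulas hold for $c,d$ on lower bidiagonal matrices. We give words the product bracket, which is log-canonical.

\begin{proposition}\label{prop.P}
Balanced exchanges satisfy {\rm(P)} with $\|\Omega\|\le1$ and $\kappa\le N$.
\end{proposition}
\begin{proof}
Frozen entries are Casimirs and are unchanged by exchanges, so we may treat them as variables. Put $h_k=a_k/c_k$, and let $E_{ij}$ denote the matrix units. The $h_k$ Poisson commute, and
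\[
\{\log h_k,U\}=\tfrac12[E_{kk},U],\qquad\{\log h_k,L\}=\tfrac12[E_{kk},L].
\]
Hence, for both $G=UL$ and $G=LU$, the entries of $G$ obey \eqref{sklyanin} and $\{\log h_k,G\}=\frac12[E_{kk},G]$. A balanced exchange preserves $(G,h)$. Moreover, $h$ and the entries of $G=L'U'$ allowed by the pattern are local coordinates for $(L',U')$. So the exchange is Poisson.

The matrix $\Omega$ is a direct sum over the irreducible diagonal blocks of the factors. A block of size $j$ contributes the skew-symmetric tridiagonal matrix of order $2j-1$ with superdiagonal entries $\frac12$. Its eigenvalues are $\mathrm i\cos(\pi l/2j)$, $1\le l\le2j-1$, and the nonzero ones have modulus between $1/j$ and $1$. Its kernel corresponds to the sum of the logarithms of the diagonal entries of the block. This sum is preserved, because the increments telescope and $\log\rho_k=0$ at both ends of the block.
\end{proof}

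\begin{proposition}\label{prop.T}
The balanced exchanges of $T$ sweeps satisfy {\rm(T)} with $D=(NrT)^{O(1)}$.
\end{proposition}
\begin{proof}
Extend the word periodically, and label each factor by its initial position. The sweeps perform exchanges simultaneously in all periods, and factors of the same kind never pass each other. When an upper factor $i$ meets a lower factor $j>i$, all other pairs of an upper $i'$ and a lower $j'$ with $i\le i'<j'\le j$ have already been exchanged. The factors $i$ and $j$ have met no factor outside this interval. By induction on $j-i$, the numbers $\rho_k^{ij}$ of this exchange are the same as when the subword $A_i,\dots,A_j$ is sorted on its own. During $T$ sweeps we have $j-i<rT$.

Let $\tau_k[i,j]$ be the $k$-th leading principal minor of $A_i\cdots A_j$, with value $1$ for an empty product. It is a polynomial in $x$ of degree at most $N(j-i+1)$. It is nonzero, as one sees by setting the off-diagonal entries to zero.

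Just before the exchange $(i,j)$, the subword consists of lower factors, then a pair $U,L$, then upper factors. Each earlier exchange has multiplied the product of the $k$-th leading minors of the factors by its $\rho_k$. Therefore
\[
\tau_k[i,j]=\prod_{l=i}^j\tau_k[l,l]\prod_{i\le i'<j'\le j}\rho_k^{i'j'},
\]
where the second product runs over upper $i'$ and lower $j'$. The same formula holds for every subinterval. So there is no breakdown if the minors are nonzero, and
\[
\rho_k^{ij}=\frac{\tau_k[i,j]\,\tau_k[i+1,j-1]}{\tau_k[i+1,j]\,\tau_k[i,j-1]}.
\]

Take for $\mathcal T$ the variables and the minors with $1\le i\le r$ and $j-i<rT$. There are $S\le r^2T$ exchanges. Each increases $\sum|\nu_f|$ by at most $4$ for a diagonal entry, and hence by $O(S)$ for an off-diagonal entry. Thus $\sum|\nu_f|=O(S^2)$.
\end{proof}

\subsection{Stability of the differential algorithm}

\begin{theorem}\label{th.stable}
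Perturb the variables of any word as in \eqref{noise}, and perform $T$ sweeps by \eqref{dqd} with unit roundoff
\[
u\le\varepsilon\left(\frac{\sigma\delta}{NrT}\right)^C.
\]
With probability at least $1-\delta$, there is no breakdown, and every pivot of every sweep agrees with the exact pivot of the perturbed word to relative error $\varepsilon$.
\end{theorem}
\begin{proof}
We first recall the mixed error analysis of \cite{fp}, with $g_k$ denoting the computed values. If $b_kd_k\ne0$, the computed $a_k'$ equals $\check a_k(1+O(u))$, where $\check a_k=g_k+b_k\tilde d_k/c_k$ and $\tilde d_k=d_k(1+O(u))$. The computed $g_{k+1}$ equals $\tilde a_{k+1}g_k/\check a_k$ for some $\tilde a_{k+1}=a_{k+1}(1+O(u))$. So the $g_k$ are exact for the data $(\tilde a,b,c,\tilde d)$, and the computed outputs are within relative distance $O(u)$ of the exact outputs for these data. A computed breakdown is a breakdown for such data. The run therefore consists of exact differential exchanges, separated by relative changes of size $O(u)$ in the variables. Rounding the initial data is one such change.

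Call two words equivalent if they are related by $A_i\mapsto G_{i-1}^{-1}A_iG_i$, with invertible diagonal $G_i$ and $G_r=G_0$. Equivalent words have the same $\rho_k$ and the same pivots. Equivalence is preserved when both words undergo the same relative changes or the same cyclic rotation. It is also preserved by exchanges in either normalization, since an LU factorization is unique up to a diagonal matrix.

Starting from $x$, perform balanced exchanges with the same relative changes as in the computed run. This gives an $O(u)$-orbit that is equivalent to the computed run at every stage. By Propositions \ref{prop.P} and \ref{prop.T}, Theorem \ref{th.general} applies to it with accuracy $\varepsilon/(Cr)$. Each pivot is a product of $r$ entries, and the result follows.
\end{proof}

\section{Convergence after a random perturbation}\label{sec.4}

The classical convergence proof for LR iterations needs eigenvalues of distinct moduli and nonzero minors of the eigenvector matrix, as in \cite[Section 4.2]{wlls}. In this section we show that the perturbation supplies both conditions quantitatively. From now on the $\zeta_i$ are uniform on the disc.

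\begin{definition}
Let $N=np$ and $1\le\beta_\pm\le n-1$. Let $\mathcal B$ be the space of matrices with $p\times p$ blocks, $\beta_-$ block subdiagonals and $\beta_+$ block superdiagonals. A pattern is \emph{full} if $J(x)$ ranges over a Zariski dense subset of such a space $\mathcal B$.
\end{definition}

For example, if $N\ge2$, both kinds of factors occur and all their off-diagonal entries are nonzero, then the pattern is full with $p=1$. Indeed, a generic band matrix splits into bidiagonal factors by LU factorization and Neville elimination. The order of the factors is immaterial, since exchanges are generically invertible.

Fix a full pattern and $H\ge3$ with $H^{-1}\le|\bar x_i|\le H$ for all $i$, and put
\[
Z=\frac{Nr\log H}{\sigma\delta}.
\]
The letter $R$ denotes a nonrandom quantity of size $Z^{O(1)}$, which may change from one occurrence to the next.

\subsection{Regular points}
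Let $\chi$ be the characteristic polynomial of $J$, and let $\chi_1$ be that of $J$ without its first row and column. Consider the following polynomials in $x$: the discriminant of $\chi$, the resultant of $\chi$ and $\chi_1$, the determinants of the blocks on the two outermost block diagonals, and one nonzero minor of order $\dim\mathcal B$ of the Jacobian of $x\mapsto J$. None vanishes identically, because the pattern is full and $\mathcal B$ contains the Jacobi matrices.

\begin{lemma}\label{lem.regular}
With probability at least $1-\delta$, all these polynomials have modulus at least $e^{-R}$ at $x$.
\end{lemma}
\begin{proof}
Each of them, and also their product $f$, has integer coefficients and degree $(Nr)^{O(1)}$, and is bounded by $e^R$. We have $\mathbb E\log|\zeta_i-z|\ge\log\sigma-\frac12$ for every $z\in\C$. Apply this to the linear factors of $f$ in one variable, then to its leading coefficient in the next variable, and so on. The final coefficient is a nonzero integer times a monomial in $\bar x$. Hence $\mathbb E\log|f|\ge-R$. Markov's inequality for $R-\log|f|$ completes the proof.
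\end{proof}

We call such a point \emph{regular}. At a regular point the eigenvalues $\lambda_j$ are simple, and $|\lambda_j|$ and $|\lambda_i-\lambda_j|$ lie between $e^{-R}$ and $e^R$ for $i\neq j$. The spectral projectors $P_j=\prod_{i\ne j}(J-\lambda_i)/(\lambda_j-\lambda_i)$ have norm at most $e^R$. Normalizing the eigenvectors, we obtain $J=X\Lambda X^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_j)$ and $\|X^{\pm1}\|\le e^R$. The norming constants
\[
w_j=(P_j)_{11}=\chi_1(\lambda_j)/\chi'(\lambda_j)
\]
satisfy $|\log|w_j||\le R$.

\subsection{Separation of the eigenvalues}
These exponentially small gaps are not sufficient for convergence in polynomial time. We improve them using the fact, which goes back to Moser \cite{moser} for Jacobi matrices, that the $\log w_j$ evolve linearly under the Toda flows.

\begin{proposition}\label{prop.gap}
There is $\gamma=Z^{-O(1)}$ such that, with probability $1-O(\delta)$, the point $x$ is regular and $|\log|\lambda_i/\lambda_j||\ge\gamma$ for all $i\ne j$.
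\end{proposition}
\begin{proof}
We have $\partial\log\lambda_i/\partial J_{kl}=(P_i)_{lk}/\lambda_i$. So \eqref{sklyanin} gives $\{\log\lambda_i,J\}=[B,J]$, where $B_{kl}=\frac12\sgn(k-l)(P_i)_{kl}$. Consequently
\[
\{\log\lambda_i,w_j\}=[B,P_j]_{11}=-\frac12\sum_{l>1}\bigl((P_i)_{1l}(P_j)_{l1}+(P_j)_{1l}(P_i)_{l1}\bigr)=w_iw_j-\delta_{ij}w_j.
\]
For $i\ne j$ this yields $\{\log(\lambda_i/\lambda_j),\log(w_i/w_j)\}=-2$. Since $\|\Omega\|\le1$, the gradients with respect to $\xi$ satisfy
\begin{equation}\label{uncertainty}
\|\nabla\log(\lambda_i/\lambda_j)\|\,\|\nabla\log(w_i/w_j)\|\ge2.
\end{equation}

Fix all variables except $\zeta_l$, and write $\partial_l=\partial/\partial\zeta_l$. The matrix $J$ is affine in $\zeta_l$ with a coefficient of rank one, so $\chi$ and $\chi_1$ are affine in $\zeta_l$. Where the spectrum is simple, each pair $(\zeta_l,j)$ with $w_j=w$ and $\partial_lw_j\ne0$ gives an isolated solution $(\zeta_l,\lambda_j)$ of $\chi=\chi_1-w\chi'=0$. By B\'ezout's theorem there are at most $(N+1)^2$ such pairs for each $w$. The annulus $|\log|w||\le R$ has area $4\pi R$ in the metric $|dw|/|w|$. The area formula therefore gives
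\[
\mathbb E\Bigl[\mathbf 1_{\{x\text{ regular}\}}\sum_j|\partial_l\log w_j|^2\Bigr]\le\frac{4(N+1)^2R}{\sigma^2}.
\]
Sum over $l$, and use Markov's inequality and \eqref{uncertainty}. We obtain $K=Z^{O(1)}$ such that, with probability $1-O(\delta)$, the point $x$ is regular and for each $i\ne j$ there is an $l$ with $|\partial_l\log(\lambda_i/\lambda_j)|\ge1/K$.

In the same way, each triple $(\zeta_l,i,j)$ with $\lambda_i/\lambda_j=z$ and $\partial_l(\lambda_i/\lambda_j)\ne0$ gives an isolated solution of $\chi(\lambda)=\chi(z\lambda)=0$. Thus
\[
\mathbb E\Bigl[\mathbf 1_{\{x\text{ regular}\}}\sum_{i\ne j}|\partial_l\log(\lambda_i/\lambda_j)|^2\,\mathbf 1_{\{|\log|\lambda_i/\lambda_j||\le\gamma\}}\Bigr]\le\frac{4(N+1)^2\gamma}{\sigma^2}.
\]
On the preceding event, a gap smaller than $\gamma$ has probability at most $4mK^2(N+1)^2\gamma/\sigma^2$. Choose $\gamma$ so that this equals $\delta$.
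\end{proof}

\subsection{The leading coefficients}
Order the eigenvalues by decreasing modulus, and put $[k]=\{1,\dots,k\}$. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
\Delta_k(t)=\sum_{|I|=k}\omega_I\prod_{j\in I}\lambda_j^t,\qquad\omega_I=\det X_{[k],I}\,\det(X^{-1})_{I,[k]}.
\end{equation}
At a regular point, $|\omega_I|\le e^R$. We need a lower bound for $\omega_{[k]}$. This is an algebraic function whose degree can be exponential, so the argument of Lemma \ref{lem.regular} is too weak. Instead we deform $J$ isospectrally, using the Gauss factorization of a moment matrix as in the theory of bi-orthogonal polynomials.

\begin{proposition}\label{prop.coef}
With probability $1-O(\delta)$, we have $|\omega_{[k]}|\ge e^{-R}$ for all $k$.
\end{proposition}
\begin{proof}
Call $\zeta$ \emph{good} if the conclusion of Proposition \ref{prop.gap} holds. There is a nonrandom $h_0=e^{-R}\le\sigma\delta/m$ with the following property. On the polydisc of radius $2h_0$ about any good point, the moduli of the eigenvalues remain distinct, and each $\omega_{[k]}$ is holomorphic and bounded by $e^R$. Put $h=\delta h_0/(mN)$. We claim that for each good $\zeta$ and each $k$ there is a point $\zeta'$ with
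\begin{equation}\label{claim}
\|\zeta'-\zeta\|_\infty\le h,\qquad|\omega_{[k]}(\zeta')|\ge e^{-R}.
\end{equation}

For a $\beta_+p\times N$ matrix $V$, let $\mathcal K(V)$ consist of the first $N$ rows of the matrices $V,V\Lambda,V\Lambda^2,\dots$ stacked vertically. If $\mathcal K(V)$ is invertible, then $\mathcal K(V)\Lambda\mathcal K(V)^{-1}$ has at most $\beta_+$ block superdiagonals.

Let $V_0$ consist of the first $\beta_+p$ rows of $X$. Then $\mathcal K(V_0)X^{-1}$ consists of the first rows of $I,J,J^2,\dots$. It is block lower triangular, and its diagonal blocks are products of outermost blocks of $J$. So there is a block diagonal $G$ with $\|G^{\pm1}\|\le e^R$ such that $G\mathcal K(V_0)X^{-1}$ is unit lower triangular.

Let $V_1$ have entry $1$ at $(i,j)$ if $j\equiv i\pmod{\beta_+p}$, and entry $0$ otherwise. Each leading principal minor of $\mathcal K(V_1)$ is a product of Vandermonde determinants, and so has modulus at least $e^{-R}$. Define
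\[
K_+(s)=\bigl((1-s)G+sI\bigr)\,\mathcal K\bigl((1-s)V_0+sV_1\bigr).
\]
Define $K_-(s)$ as the transpose of the matrix obtained in this way from $J^\top$ and $(X^{-1})^\top$. Then $XK_-(0)$ is unit upper triangular, and $K_-^{-1}\Lambda K_-$ has at most $\beta_-$ block subdiagonals.

All leading principal minors of $K_+(0)K_-(0)$ equal $1$. For $|s|\le e^{-R}$, those of $K_+(s)K_-(s)$ therefore lie within $\frac12$ of $1$. We may factor $K_+K_-=\mathbf L\mathbf U$ with $\mathbf L$ unit lower triangular and $\mathbf U$ upper triangular. Put $X(s)=\mathbf L^{-1}K_+$. Then $X(0)=X$ and $X(s)^{-1}=K_-\mathbf U^{-1}$. The two expressions
\[
J_s:=X(s)\Lambda X(s)^{-1}=\mathbf L^{-1}(K_+\Lambda K_+^{-1})\mathbf L=\mathbf U(K_-^{-1}\Lambda K_-)\mathbf U^{-1}
\]
show that $J_s\in\mathcal B$. Also $\|J_s-J\|\le e^R|s|$. The Jacobian minor is at least $e^{-R}$ and the second derivatives of $J(x)$ are at most $e^R$. So the contraction argument of \eqref{pull} gives $h_1=e^{-R}$ such that, for $|s|\le h_1$, the matrix $J_s$ is attained at a point $\zeta'$ with $\|\zeta'-\zeta\|_\infty\le h$. At that point
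\[
\omega_{[k]}=\frac{\det K_+(s)_{[k],[k]}\,\det K_-(s)_{[k],[k]}}{\det(K_+(s)K_-(s))_{[k],[k]}}.
\]
The denominator has modulus at most $2$. The numerator is a polynomial in $s$ of degree at most $4N$, with modulus at least $e^{-R}$ at $s=1$. By the maximum principle applied to the reversed polynomial, its modulus is at least $h_1^{4N}e^{-R}$ somewhere on $|s|=h_1$. This proves \eqref{claim}.

The function $\log|\omega_{[k]}|$ is plurisubharmonic. On the polydisc of radius $h_0$ about $\zeta'$, it is at most $R$ and has mean at least $-R$. By Markov's inequality, after enlarging $R$, it is at least $-R$ outside a fraction $\delta/N$ of this polydisc. Moving the centre to $\zeta$ changes that fraction by at most $mh/h_0=\delta/N$.

Now let $\eta$ be independent of $\zeta$ and uniform on the polydisc of radius $h_0$ about the origin. We have shown that $\zeta+\eta$ satisfies the assertion for all $k$ with probability $1-O(\delta)$. The laws of $\zeta+\eta$ and $\zeta$ differ by at most $mh_0/\sigma\le\delta$ in total variation, so the same holds for $\zeta$.
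\end{proof}

\begin{theorem}\label{th.eig}
Take a word with a full pattern whose variables have moduli in $[H^{-1},H]$, and apply the complex perturbation \eqref{noise}. Perform $T$ sweeps by \eqref{dqd}, where
\[
T\ge Z^C\log(1/\varepsilon),\qquad u\le\varepsilon(ZT)^{-C}.
\]
With probability at least $1-\delta$, there is no breakdown, and the computed pivots of the last sweep satisfy
\[
|\hat\mu_k-\lambda_k|\le\varepsilon|\lambda_k|,\qquad k=1,\dots,N,
\]
where $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $J(x)$ in order of decreasing modulus.
\end{theorem}
\begin{proof}
By \eqref{CB} and Propositions \ref{prop.gap} and \ref{prop.coef}, with probability $1-O(\delta)$,
\[
\Delta_k(t)=\omega_{[k]}(\lambda_1\cdots\lambda_k)^t\bigl(1+O(e^{R-\gamma t})\bigr)
\]
for all $k$ and $t$. Then \eqref{pivots} gives $\mu_k^{(T)}=\lambda_k(1+O(\varepsilon))$. Apply Theorem \ref{th.stable}, and divide $\varepsilon$ and $\delta$ by a constant.
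\end{proof}

With the smallest admissible $T$, the number of digits is $O(\log(Nr/(\sigma\delta\varepsilon))+\log\log H)$. It does not depend on any condition number or on the size of the smallest eigenvalue.

\section{The generalized block qd-algorithm}\label{sec.5}

In this section we return to the matrices of \cite{wlls},
\begin{equation}\label{block}
\mathscr J=\mathscr L^{(0)}\cdots\mathscr L^{(\theta-1)}\mathscr R.
\end{equation}
Each factor has $n\ge2$ block rows, with blocks of size $p\times p$. The factor $\mathscr L^{(i)}$ is unit block lower bidiagonal with subdiagonal blocks $e_k^{(i)}$. The factor $\mathscr R$ is block upper bidiagonal with diagonal blocks $q_k$ and identity blocks on the superdiagonal. The non-commutative hungry Toda lattice exchanges $\mathscr R$ with each lower factor in turn, by
\begin{equation}\label{nc}
q_k'=q_k+e_k-e_{k-1}',\qquad e_k'=q_{k+1}e_k(q_k')^{-1},\qquad e_0'=e_n=0.
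\end{equation}
At the end, the algorithm of \cite{wlls} returns the eigenvalues of the blocks $q_k$.

\subsection{Loss of accuracy in the original variables}
A random perturbation does not suffice if the blocks are stored entry by entry, however accurately \eqref{nc} is evaluated.

\begin{example}\label{ex}
Let $p=2$, $\theta=1$ and $A=\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Take any complex blocks $e_k$ and $q_k$ within relative distance $c/n$ of $A$ and $A^{-1}$, respectively. Here $c$ is a small absolute constant, chosen so that the entries of $e_k$ and $q_k^{-1}$ are within relative distance $1/(10n)$ of those of $A$.

Suppose that the first exchange does not break down, and put $W_k=(q_k-e_{k-1}')^{-1}$. From \eqref{nc} we get
\[
W_1=q_1^{-1},\qquad W_{k+1}=(I+e_kW_k)q_{k+1}^{-1},\qquad q_n'=W_n^{-1}.
\]
The entries of $W_k$ are polynomials of degree less than $2n$, with nonnegative coefficients, in the entries of the $e_j$ and $q_j^{-1}$. They are thus within relative distance $e^{1/5}-1<\frac14$ of those of $A+A^3+\dots+A^{2k-1}$, and have modulus comparable to $16^k$. On the other hand, the identity $\det(I+eW)=1+\operatorname{tr}(eW)+\det e\det W$ gives
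\[
|\det W_{k+1}|\le64(1+C/n)|\det W_k|+C\,16^k.
\]
So $|\det W_n|=O(64^n)$, and
\[
\frac{|\det q_n'|}{|(q_n')_{11}(q_n')_{22}|}=\frac{|\det W_n|}{|(W_n)_{11}(W_n)_{22}|}=O(4^{-n}).
\]
A relative error of size $O(4^{-n})$ in one stored entry can therefore make $q_n'$ singular. Exact exchanges preserve $\prod_k\det q_k$, so the algorithm then breaks down or returns the eigenvalue $0$. Every matrix \eqref{block} with nearby blocks is invertible. Hence, in the standard model, no relative accuracy can be guaranteed on this set of inputs with fewer than $2n-O(1)$ bits.
\end{example}

\subsection{A factorized form of the algorithm}
We avoid this loss by storing the blocks as products of scalar bidiagonal matrices. Let $\mathsf D_k(B)$ be the identity with its $k$-th diagonal block replaced by $B$. Let $\mathsf Y_k(B)$ be the identity with $B$ inserted at block position $(k+1,k)$, and put $\mathsf X_k=\mathsf Y_k(I)^\top$. Then
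\begin{equation}\label{local}
\begin{aligned}
\mathscr L^{(i)}&=\mathsf Y_1(e_1^{(i)})\cdots\mathsf Y_{n-1}(e_{n-1}^{(i)}),\\
\mathscr R&=\mathsf D_n(q_n)\mathsf X_{n-1}\mathsf D_{n-1}(q_{n-1})\cdots\mathsf X_1\mathsf D_1(q_1).
\end{aligned}
\end{equation}
We split these factors by the following rules.
\begin{enumerate}
\item By Givens elimination, a unitary $p\times p$ matrix is a product of $O(p^2)$ diagonal unitary matrices and real rotations through angles $|\phi|\le\pi/2$, in a fixed sequence of adjacent planes. Each rotation is a product of three shears $I+tE_{j,j\pm1}$, with $t=-\tan\frac\phi2,\ \sin\phi,\ -\tan\frac\phi2$. All contiguous subproducts have norm $O(1)$.
\item Write $\mathsf Y_k(e)$ as the product of $p$ matrices, one for each column of $e$. Each equals $W(I+sE_{kp+1,kp})W^*$, where $s$ is the norm of the column and $W$ is unitary on each of the blocks $k$ and $k+1$. Split $W$ and $W^*$ by rule (1). Treat $\mathsf X_k$ by transposition.
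\item Write $q_k=VBV'$ with $V,V'$ unitary and $B$ upper bidiagonal, by Householder bidiagonalization. Split $V$ and $V'$ by rule (1).
\end{enumerate}
Prefix the result with the expansions of $\mathsf D_1(I),\dots,\mathsf D_n(I)$ given by rule (1). Diagonal factors are labelled upper. In each factor, freeze the diagonal entries outside the blocks on which it acts.

Finally, replace each $t$ with $|t|<\sigma$ by $\sigma$. Likewise, raise the small values of $s$ and the small bidiagonal entries of $B$ to $\sigma$ times the norm of the block from which they come. If all blocks are nonzero, we obtain a word $\bar x$ with $r=O(n\theta p^3)$ factors, whose pattern is independent of the data.

\begin{lemma}\label{lem.block}
This pattern is full, with $\beta_-=\min(\theta,n-1)$ and $\beta_+=1$. Suppose that $\sigma\le\varepsilon(np\theta)^{-C}$ and $\|\zeta\|_\infty\le\sigma$. Then $J(x)$ is similar, by a block diagonal matrix, to a matrix $\tilde{\mathscr J}$ of the form \eqref{block} with
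\begin{equation}\label{backward}
\|\tilde q_k-q_k\|\le\varepsilon\|q_k\|,\qquad\|\tilde e_k^{(i)}-e_k^{(i)}\|\le\varepsilon\|e_k^{(i)}\|.
\end{equation}
This remains true if $\bar x$ is computed with unit roundoff $u\le\sigma$.
\end{lemma}
\begin{proof}
For all values of the variables, the subword replacing $\mathsf Y_k$ or $\mathsf X_k$ multiplies to a block diagonal matrix plus one block in the original off-diagonal position. In the orders \eqref{local}, products of two such off-diagonal blocks vanish. So the subwords replacing $\mathscr L^{(i)}$ and $\mathscr R$ have block bidiagonal products, and $J(x)\in\mathcal B$.

The closure of the range of $J(x)$ contains $G\mathscr J$ for every matrix \eqref{block} and every block diagonal unitary $G$. Since the unitary group is Zariski dense in the space of $p\times p$ matrices, the Zariski closure contains $G\mathscr J$ for every block diagonal $G$. A generic element of $\mathcal B$ has this form: choose $G$ to normalize the superdiagonal blocks, take a block LU factorization, and remove the outermost diagonal of the lower factor repeatedly by block Neville elimination. So the pattern is full.

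Put $\eta=p^{O(1)}\sigma$. By the norm bound in rule (1), the replacements and the perturbation change each unitary matrix by $O(\eta)$. They change $s$ and $B$ by $O(\eta)$ times the norm of their block. Rounding errors in the Householder and Givens reductions have the same effect, because these reductions are backward stable \cite[Chapter 19]{higham}. Hence the identity blocks of $\mathscr L^{(i)}$ and $\mathscr R$ become $I+O(\eta)$, while $e_k^{(i)}$ and $q_k$ change by $O(\eta)$ relative to their norms. The prefix is block diagonal and equals $I+O(\eta)$.

Move the prefix and the diagonal blocks of the lower factors to the right, into the upper factor. Then restore the identity superdiagonal by a block diagonal similarity. These operations multiply each block on both sides by matrices $I+O(n\theta\eta)$, which proves \eqref{backward}.
\end{proof}

The \emph{factorized block qd-algorithm} is now the following.
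\begin{enumerate}
\item[(a)] Form the word $\bar x$, with $\sigma=\varepsilon(np\theta)^{-C}$.
\item[(b)] Perturb it once by \eqref{noise}, with complex $\zeta_i$.
\item[(c)] Perform $T$ sweeps by \eqref{dqd}, and return the pivots of the last one.
\end{enumerate}

\begin{theorem}\label{th.block}
Let the blocks in \eqref{block} be arbitrary complex matrices with norms in $[H^{-1},H]$, where $H\ge3$, and put $Q=np\theta\log H/(\varepsilon\delta)$. There are $T=Q^{O(1)}$ and $u=Q^{-O(1)}$ such that, with probability at least $1-\delta$, the factorized block qd-algorithm does not break down and returns numbers $\hat\mu_j$ with
\[
|\hat\mu_j-\tilde\lambda_j|\le\varepsilon|\tilde\lambda_j|,\qquad j=1,\dots,np.
\]
Here the $\tilde\lambda_j$ are all the eigenvalues of a matrix of the form \eqref{block} whose blocks satisfy \eqref{backward}. The algorithm uses $O(\log Q)$ mantissa bits, and $n\theta^2p^{O(1)}$ arithmetic operations per sweep.
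\end{theorem}
\begin{proof}
The variables of $\bar x$ have moduli between $\sigma/(2H)$ and $2H$, so $Z=Q^{O(1)}$. The accuracy statement follows from Lemma \ref{lem.block} and Theorem \ref{th.eig}. Exchanging two factors that act on disjoint blocks requires no arithmetic. Each factor shares a block with $\theta p^{O(1)}$ others, and such an exchange costs $O(p)$ operations. This gives the operation count.
\end{proof}

\begin{remark}
In exact arithmetic this is the lattice \eqref{nc} in different coordinates. The scalar and block LU factorizations of a matrix differ by a block diagonal factor. Hence $J_t$ is block diagonally similar to the matrix obtained from $\tilde{\mathscr J}$ by $\theta t$ exchanges \eqref{nc}, whenever the latter is defined.
\end{remark}

\section{Conclusions and discussions}\label{sec.6}

We have shown that tau functions and a log-canonical Poisson structure can take over the role of positivity in an error analysis, at the price of one random perturbation. For the hungry Toda lattice they do more. The tau functions exclude breakdown, the identity \eqref{inverse} moves rounding errors back to the data, and the inequality \eqref{uncertainty} separates the eigenvalues. As a result, the factorized block qd-algorithm needs no hypothesis on the spectrum, the eigenvectors or the signs of the entries.

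The results have limitations. The exponents are absolute, but we have not optimized them, and our bounds are far from practical. The iteration is unshifted, so the number of sweeps is polynomial in $1/\sigma$, and hence in $1/\varepsilon$ in Theorem \ref{th.block}. Convergence requires complex perturbations, since conjugate eigenvalues of a real matrix have equal moduli. Theorem \ref{th.block} allows errors that are small relative to each block, not to each entry. Theorem \ref{th.general} permits the steps to vary with time, so it covers shifted iterations with prescribed shifts whenever they satisfy (P) and (T). We have not treated shifts chosen adaptively from the computed iterates.

\end{document}
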